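\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}[1]{\mathbb{S}^{#1}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Attitude Synchronization of Unit Vectors
in an Open Hemisphere under Connected Switching Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the
synchronization theorem of Pereira, Boskos and Dimarogonas. The theorem
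concerns unit vectors that move toward their neighbors in a switching
digraph, strongly connected at all times. The vectors start in an open
cone no larger than a hemisphere, on which the interaction weights are
continuous, and positive between distinct vectors. They then stay in
that cone and converge to a common constant vector. Our proof replaces
the invariance principle for switched systems by one inequality: we
average the functions that attain a maximum at a limit point, and
integrate the average over a short interval of the past. No change of
coordinates, generalized gradient or dwell time is used. The same
inequality proves the Euclidean convergence theorem of those authors,
and extends the synchronization theorem to digraphs that have a root at
all times.
\end{abstract}

\section{Introduction}

Attitude synchronization is the task of bringing a group of rigid
bodies, such as satellites or underwater vehicles, to a common
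orientation by means of relative measurements. It is called
\emph{complete} when whole frames in $\SO$ are to agree, and
\emph{incomplete} when only one direction in $\Sn{2}$ per body is to
agree. In~\cite{pbd} (see~\cite{pbdjournal} for the journal version),
both tasks are reduced to one switched system on a sphere $\Sn{n}$. The
main result, \cite[Theorem~9]{pbd}, states that this system
synchronizes if the agents start in a suitable open cone and the graph
is connected at all times. The weights are only required to be
continuous, and they may vanish arbitrarily fast as two neighbors
approach each other.

In~\cite{pbd}, the agents are projected onto an equatorial plane, where
a Euclidean convergence theorem, \cite[Theorem~1]{pbd}, is applied.
That theorem is proved by computing the Clarke derivative of a maximum
of squared norms, studying the closure of its zero set, and invoking
the invariance principle of~\cite{gst}, extended to non-smooth
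functions by means of~\cite{sgt}. The switching is assumed to have an
average dwell time. The limit vector is finally recovered from $n+1$
different cones.

In~\cite{lageman,lifting}, synchronization on a hemisphere is converted
into Euclidean consensus, by the gnomonic projection for a fixed graph
in the former, and by projections or a lifting for switching graphs in
the latter. The proofs in~\cite{lifting} delegate the convergence step
to the general theorems of~\cite{thg} (see also~\cite{th}). They assume
Lipschitz weights and a dwell time for each agent. In return, they give
uniform stability and allow graphs that are connected only jointly over
time windows, neither of which we address. Regarding Euclidean
consensus itself, Lipschitz vector fields and a dwell time are assumed
in~\cite{lfm}, while in~\cite{moreau,haskovec} the relevant weights, or
their time integrals, are bounded away from zero. In~\cite{wu},
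measurable switching is treated under a Lipschitz condition, through
Euler approximations and contraction in the Hilbert metric.

In this paper, we prove both theorems of~\cite{pbd} under their
original hypotheses, except that the switching signal need only be
measurable. The difficulty is that some of the agents farthest from the
axis of the cone may be at rest, so that the largest distance to the
axis has no evident rate of decrease. However, away from
synchronization, an average over these agents does have such a rate, in
every mode. Since an average is a lower bound for a maximum, the
maximum must have been larger by a definite amount a short time
\emph{earlier}. This cannot keep happening once the maximum has
converged. Our contribution is this step, inequality~\eqref{eq:key}
below, which takes the place of the invariance principles and consensus
theorems above. It uses only compactness and the fundamental theorem of
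calculus for absolutely continuous functions.

The other ingredients are known. The max-type Lyapunov function and the
sign computation on the sphere are those of~\cite{pbd}, and such
functions appear earlier in~\cite{moreau,lfm}. Convergence to a point
is deduced from shrinking invariant sets in~\cite{haskovec,lifting}.
The closest general result is the invariance principle for differential
inclusions in~\cite{bc}. It needs no dwell time either, and it rests on
the observation about almost everywhere derivatives that we use in
Proposition~\ref{prop:main}(a). Principles of this type pass through
the weak invariance of limit sets, and hence through compactness of
families of solutions, which we avoid. Finally, testing a non-smooth
function against just one of its generalized gradients appears
in~\cite{kdt}, and touching it from below by a smooth function is a
familiar device from viscosity solutions.

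The paper is organized as follows. Section~\ref{sec:notation} fixes the
notation, and Section~\ref{sec:prelim} contains the averaging argument.
Section~\ref{sec:sync} recalls the system and its two attitude control
instances. Section~\ref{sec:analysis} proves the synchronization
theorem, using only Propositions~\ref{prop:main} and~\ref{prop:sign}.
The appendices treat the Euclidean theorem and rooted graphs.

\section{Notation}\label{sec:notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $\Sn{n}$ for the unit sphere of $\R^{n+1}$, and
$\Bs(r)$, $\bar\Bs(r)$ for the open and closed balls of radius $r$
about $0\in\R^n$. For $u\in\Sn{n}$, we set $\Pi(u)z:=z-\ip{u}{z}u$. For
$s\in\R^3$, $\Sk(s)$ is the matrix of $z\mapsto s\times z$. Agents are
indexed by $\Ns:=\{1,\dots,N\}$. A point $y$ is a \emph{limit point} of
a curve $x$ if $x(t_k)\to y$ for some sequence $t_k\to\infty$.

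\section{Preliminaries}\label{sec:prelim}

Consider a finite set of modes $\Ps$, a measurable signal
$\sigma:[0,\infty)\to\Ps$, a set $M\subseteq\R^d$ and vector fields
$f_p:M\to\R^d$, $p\in\Ps$. A \emph{solution} is a locally absolutely
continuous curve $x:[0,\infty)\to M$ such that
\begin{equation}\label{eq:ode}
 \dot x(t)=f_{\sigma(t)}(x(t))\quad\text{for almost all }t.
\end{equation}
Solutions need not be unique, and all statements below apply to each of
them. Given continuously differentiable functions
$g_1,\dots,g_N:\R^d\to\R$, define
\begin{gather*}
 V(z):=\max_{i\in\Ns}g_i(z),\qquad
 \Hs(z):=\{i\in\Ns:g_i(z)=V(z)\},\\
 v_{i,p}(z):=\ip{\nabla g_i(z)}{f_p(z)}.
\end{gather*}

\begin{prop}\label{prop:main}
Let $x$ be a solution of~\eqref{eq:ode} and let $a>V(x(0))$. Suppose
that every $z\in M$ with $V(z)<a$ satisfies
\begin{equation}\label{eq:hyp}
 v_{i,p}(z)\le0\quad\text{for all }i\in\Hs(z),\ p\in\Ps.
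\end{equation}
\begin{enumerate}
\item[(a)] The function $t\mapsto V(x(t))$ is non-increasing.
\item[(b)] Suppose also that $x$ stays in a compact set $K\subseteq M$
on which all $f_p$ are continuous. Then, for every limit point $y$ of
$x$, there is a mode $p$ such that $v_{i,p}(y)=0$ for all $i\in\Hs(y)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) As a maximum of finitely many locally absolutely continuous
functions, $V\circ x$ is locally absolutely continuous. Thus, at almost
every $t>0$, it is differentiable and~\eqref{eq:ode} holds. For such a
$t$ and for $i\in\Hs(x(t))$, the non-negative function
$V\circ x-g_i\circ x$ vanishes at $t$, and therefore so does its
derivative. Hence $\frac{d}{dt}V(x(t))=v_{i,\sigma(t)}(x(t))$, which is
non-positive while $V(x(t))<a$. Consequently there is no first time at
which $V\circ x$ reaches $a$, and $V\circ x$ is non-increasing
throughout.

(b) Let $x(t_k)\to y$ with $t_k\to\infty$. By (a),
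$V(x(t))\to V(y)<a$ as $t\to\infty$. Consider the continuously
differentiable function
\[
 W(z):=\frac{1}{|\Hs(y)|}\sum_{i\in\Hs(y)}g_i(z),
\]
which satisfies $W\le V$ and $W(y)=V(y)$. If no mode as claimed exists,
then~\eqref{eq:hyp} gives $\ip{\nabla W(y)}{f_p(y)}<0$ for every $p$.
Since $\Ps$ is finite, there are $c>0$ and a neighborhood $U$ of $y$ in
$K$ on which $\ip{\nabla W}{f_p}\le-c$ for every $p$. Since the $f_p$
are bounded on $K$, there is a $\tau>0$ such that
$x([t_k-\tau,t_k])\subseteq U$ for all large $k$. Therefore
\begin{equation}\label{eq:key}
 V(x(t_k-\tau))\ge W(x(t_k-\tau))\ge W(x(t_k))+c\tau .
\end{equation}
Letting $k\to\infty$ yields $V(y)\ge V(y)+c\tau$, a contradiction.
\end{proof}

A first consequence is \cite[Theorem~1]{pbd}, without a dwell time
condition. Here $M=(\R^n)^N$, $f_p=(f_{1,p},\dots,f_{N,p})$,
$g_i(z)=\frac12\|z_i\|^2$, and $\Cs:=\{z:z_1=\dots=z_N\}$. Continuity
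of the vector fields is used in the proof in~\cite{pbd}, and we state
it explicitly.

\begin{thm}\label{thm:euclid}
Let $r>0$ and let all $f_p$ be continuous on $\Bs(r)^N$. Suppose that,
for all $z\in\Bs(r)^N$ and $p\in\Ps$,
\begin{enumerate}
\item if $z\notin\Cs$, then $\ip{z_i}{f_{i,p}(z)}\le0$ for all
$i\in\Hs(z)$, with strict inequality for at least one $i\in\Hs(z)$;
\item if $z\in\Cs$, then $\ip{z_i}{f_{i,p}(z)}=0$ for all $i\in\Ns$.
\end{enumerate}
Then $\bar\Bs(r_0)^N$ is positively invariant for each $r_0\in[0,r)$.
Along every solution with $x(0)\in\Bs(r)^N$, $V(x(t))$ converges to
some $V^\infty\in[0,V(x(0))]$, and $x(t)$ approaches the set
$V^{-1}(V^\infty)\cap\Cs$.
\end{thm}

The deduction is given in Appendix~\ref{app:euclid}. The sections that
follow do not depend on it.

\section{Synchronization}\label{sec:sync}

We now recall the framework of~\cite{pbd}.

\begin{defn}
The open and closed cones with axis $u\in\Sn{n}$ and angle
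$\alpha\in[0,\pi]$ are
\begin{align*}
 \Cs(\alpha,u)&:=\{z\in\Sn{n}:\ip{u}{z}>\cos\alpha\},\\
 \bar\Cs(\alpha,u)&:=\{z\in\Sn{n}:\ip{u}{z}\ge\cos\alpha\}.
\end{align*}
\end{defn}

Each mode $p$ is a digraph on $\Ns$, with an edge from $i$ to each $j$
in the neighbor set $\Ns_i(p)$. We keep in $\Ps$ only the graphs that
$\sigma$ visits. A \emph{root} is a vertex that can be reached from
every vertex by a directed path, and a graph is \emph{strongly
connected} if all its vertices are roots. The state
$\nu=(\nu_1,\dots,\nu_N)\in(\Sn{n})^N$ obeys~\eqref{eq:ode} with
\begin{equation}\label{eq:sphere}
 f_{i,p}(\nu):=\sum_{j\in\Ns_i(p)}
 \tilde w_{ij}(\nu_i,\nu_j)\,\Pi(\nu_i)\nu_j .
\end{equation}

\begin{assum}\label{as:weights}
For given $\alpha^\star\in(0,\frac\pi2]$ and $\bar\nu\in\Sn{n}$, each
$\tilde w_{ij}$ is continuous and non-negative on
$\Cs(\alpha^\star,\bar\nu)^2$, and is positive there whenever its two
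arguments differ.
\end{assum}

Outside this set, the weights may be negative or undefined. The cases
in~\cite{pbd} are $\alpha^\star=\frac\pi4$ for $\SO$, and
$\alpha^\star=\frac\pi2$ for $\Sn{2}$ and for consensus in $\R^n$. The
next two subsections recall the control laws of~\cite{pbd} for the
attitude problems, and how they lead to~\eqref{eq:sphere}. In both,
$R_i\in\SO$ satisfies $\dot R_i=R_i\Sk(\omega_i)$, sums run over
$j\in\Ns_i(\sigma(t))$, and the gains $w_{ij}$ are continuous on
$[0,\pi]$ and positive on $(0,\pi]$.

\subsection{Complete synchronization as synchronization in $\Sn{3}$}

With $\theta_{ij}$ the rotation angle of $R_i^TR_j$, the control law is
\[
 \omega_i=\sum\nolimits_j w_{ij}(\theta_{ij})\,
 \Sk^{-1}\big(\tfrac12(R_i^TR_j-R_j^TR_i)\big).
\]
Lift $R_i$ to a unit quaternion $q_i$, so that
$\dot q_i=\frac12q_i\omega_i$. Write $q_i^{-1}q_j=c+s$, with real part
$c=\ip{q_i}{q_j}$ and vector part $s$. Then
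$R_i^TR_j=I+2c\,\Sk(s)+2\Sk(s)^2$ has antisymmetric part $\Sk(2cs)$,
and $q_is=q_j-cq_i=\Pi(q_i)q_j$. This gives~\eqref{eq:sphere} with
$\tilde w_{ij}=c\,w_{ij}(\arccos(2c^2-1))$. Any two vectors in an open
$\frac\pi4$-cone have $c>0$, so Assumption~\ref{as:weights} holds with
$\alpha^\star=\frac\pi4$ and any axis.

\subsection{Incomplete synchronization as synchronization in $\Sn{2}$}

Let $\bar n_i\in\Sn{2}$ be fixed in body $i$, let $n_i:=R_i\bar n_i$,
and let $\theta_{ij}:=\arccos\ip{n_i}{n_j}$. The control law is
\[
 \omega_i=\sum\nolimits_j w_{ij}(\theta_{ij})\,
 \bar n_i\times R_i^Tn_j .
\]
Since $\dot n_i=(R_i\omega_i)\times n_i$ and
$(n_i\times n_j)\times n_i=\Pi(n_i)n_j$, this gives~\eqref{eq:sphere}
with $\tilde w_{ij}=w_{ij}(\theta_{ij})$. Assumption~\ref{as:weights}
holds with $\alpha^\star=\frac\pi2$ and any axis.

\section{Analysis}\label{sec:analysis}

We apply Proposition~\ref{prop:main} directly on the sphere. Given an
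axis $u\in\Sn{n}$, we take $g_i(\nu):=-\ip{u}{\nu_i}$. Then
$v_{i,p}=-\ip{u}{f_{i,p}}$ and $V=-m_u$, where
\[
 m_u(\nu):=\min_{i\in\Ns}\ip{u}{\nu_i}.
\]
The set $\Hs(\nu)$, now denoted $\Hs_u(\nu)$, consists of the agents
farthest from $u$. The following computation (compare
\cite[Proposition~7]{pbd}) provides condition~\eqref{eq:hyp}.

\begin{prop}\label{prop:sign}
Under Assumption~\ref{as:weights}, let
$\nu\in\Cs(\alpha^\star,\bar\nu)^N$ and $u\in\Sn{n}$ satisfy
$m_u(\nu)>0$. For $i\in\Hs_u(\nu)$ and $p\in\Ps$, we have
$\ip{u}{f_{i,p}(\nu)}\ge0$, with equality only if $\nu_j=\nu_i$ for all
$j\in\Ns_i(p)$.
\end{prop}

\begin{proof}
In the identity
\[
 \ip{u}{\Pi(\nu_i)\nu_j}
 =\ip{u}{\nu_j-\nu_i}+\ip{u}{\nu_i}\big(1-\ip{\nu_i}{\nu_j}\big),
\]
both terms on the right are non-negative. If $\nu_j\ne\nu_i$, the
second term and the weight $\tilde w_{ij}(\nu_i,\nu_j)$ are both
positive.
\end{proof}

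We can now prove \cite[Theorem~9]{pbd}.

\begin{thm}\label{thm:sync}
Let Assumption~\ref{as:weights} hold, and let $\sigma$ be a measurable
signal whose graph is strongly connected at all times. Every solution
$\nu$ of~\eqref{eq:ode},~\eqref{eq:sphere} with
$\nu(0)\in\Cs(\alpha^\star,\bar\nu)^N$ satisfies:
\begin{enumerate}
\item[i)] $\nu(t)\in\bar\Cs(\alpha,\bar\nu)^N$ for all $t\ge0$, where
$\alpha:=\arccos m_{\bar\nu}(\nu(0))\in[0,\alpha^\star)$;
\item[ii)] $\nu_i(t)-\nu_j(t)\to0$ and $\ip{\bar\nu}{\nu_i(t)}$
converges, for all $i,j\in\Ns$;
\item[iii)] there is a $\nu^\star\in\Sn{n}$ such that
$\nu_i(t)\to\nu^\star$ for all $i\in\Ns$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $u=\bar\nu$ and $a=-\cos\alpha^\star\le0$, and let
$M\subseteq(\Sn{n})^N$ be the domain of~\eqref{eq:sphere}. The part of
$M$ where $V<a$ is $\Cs(\alpha^\star,\bar\nu)^N$, and there
\eqref{eq:hyp} holds by Proposition~\ref{prop:sign}. By
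Proposition~\ref{prop:main}(a), $m_{\bar\nu}(\nu(t))$ is
non-decreasing, which proves i).

The solution thus stays in the compact subset
$K:=\bar\Cs(\alpha,\bar\nu)^N$ of $\Cs(\alpha^\star,\bar\nu)^N$, and
has a limit point $y\in K$. Let $p$ be the mode provided by
Proposition~\ref{prop:main}(b). By the equality case of
Proposition~\ref{prop:sign},
\begin{equation}\label{eq:closed}
 i\in\Hs_u(y),\ j\in\Ns_i(p)\ \Longrightarrow\ y_j=y_i,
\end{equation}
and in particular $j\in\Hs_u(y)$. Following the paths of the strongly
connected graph $p$ from any $i\in\Hs_u(y)$, we obtain
$y=(\nu^\star,\dots,\nu^\star)$ for some $\nu^\star\in\Sn{n}$.

Now take the axis $u=\nu^\star$. Along a sequence of times tending to
infinity, $m_{\nu^\star}(\nu(t))$ tends to $1$, so it is positive at
some time $t_0$. By Propositions~\ref{prop:sign}
and~\ref{prop:main}(a), applied from time $t_0$ with $M=K$ and $a=0$,
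it is non-decreasing on $[t_0,\infty)$. Hence
$m_{\nu^\star}(\nu(t))\to1$. This is iii), and iii) implies ii).
\end{proof}

\begin{rem}
Theorem~\ref{thm:sync} corrects two misprints in the statement
in~\cite{pbd}. There, $\alpha$ is defined by a maximum instead of a
minimum, with which i) would in general fail at $t=0$; and iii) is
written with an open cone of angle zero instead of a closed one. Also,
the graphs in~\cite{pbd} are simply called connected, and the proof of
\cite[Proposition~8]{pbd} uses strong connectivity.
Appendix~\ref{app:root} shows that a root suffices.
\end{rem}

\begin{rem}
As in~\cite{pbd}, solutions were taken on $[0,\infty)$. Nothing is lost
by this. The proof of i) is valid on any interval $[0,T)$, so a maximal
solution stays in the compact set $K$, and by the Carath\'eodory
existence theorem it cannot end in finite time.
\end{rem}

\section{Conclusions}

We proved the two convergence theorems of~\cite{pbd}, for measurable
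switching signals, from the single inequality~\eqref{eq:key}. On the
sphere, the only further steps are a one-line identity, a walk along
the graph and a change of axis. The argument gives no convergence rate.
It also uses connectivity at every instant, because the solution is
followed only for a short time. It would be of interest to find an
equally short argument for graphs that are connected only jointly over
time windows.

\appendices

\section{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

\begin{proof}
Here $v_{i,p}(z)=\ip{z_i}{f_{i,p}(z)}$, and the set where
$V<a:=\frac12r^2$ is $\Bs(r)^N$. Conditions 1) and 2) therefore
imply~\eqref{eq:hyp}. By Proposition~\ref{prop:main}(a), $V$ is
non-increasing along every solution that starts in $\Bs(r)^N$. This
gives the invariance of $\bar\Bs(r_0)^N$ and the limit $V^\infty$.

Apply Proposition~\ref{prop:main}(b) with $K=\bar\Bs(r_0)^N$ and
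$r_0=\max_i\|x_i(0)\|$. By the strict inequality in condition 1), no
limit point lies outside $\Cs$. All limit points thus lie in
$V^{-1}(V^\infty)\cap\Cs$. Since $x$ is bounded, its distance to this
set tends to zero.
\end{proof}

\section{Graphs with a Root}\label{app:root}

\begin{prop}
Theorem~\ref{thm:sync} remains true if strong connectivity is replaced
by the condition that the graph has a root at all times. The root may
depend on the mode.
\end{prop}

\begin{proof}
The proof of i) did not use connectivity. Let $y\in K$ be a limit
point, and choose the axis $u\in\Sn{n}$ that maximizes $\mu:=m_u(y)$.
Then $\mu\ge m_{\bar\nu}(y)>0$, so $m_u(\nu(t_0))>0$ for some $t_0$. By
Proposition~\ref{prop:sign}, both parts of Proposition~\ref{prop:main}
apply from time $t_0$ with $M=K$ and $a=0$. Thus $m_u(\nu(t))$ is
eventually non-decreasing, with limit $\mu$, and~\eqref{eq:closed}
holds for some mode $p$. Following paths to a root $l$ of that graph,
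we obtain $y_i=y_l$ for all $i\in\Hs_u(y)$.

Suppose that $\mu<1$, and let
$u_\epsilon:=(u+\epsilon y_l)/\|u+\epsilon y_l\|$ with $\epsilon>0$.
For $i\in\Hs_u(y)$,
\[
 \ip{u_\epsilon}{y_i}\ge\frac{\mu+\epsilon}{1+\epsilon}>\mu .
\]
For the remaining $i$, $\ip{u_\epsilon}{y_i}>\mu$ by continuity, if
$\epsilon$ is small. This contradicts the choice of $u$. Hence $\mu=1$,
and iii) and ii) hold with $\nu^\star=u$.
\end{proof}

\end{document}
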